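\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\est}{est}

\title{Learning Curvature for Zeroth-Order Convex Optimization\\ at an Additive Query Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

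\begin{document}
\maketitle

\begin{abstract}
Curvature-aware zeroth-order (ZO) optimizers fit a structured curvature model to function values while they optimize. We bound the cost of this fitting, for all models at once, when the objective is convex and its values are exact. Suppose that the curvature is everywhere dominated by an unknown $d\times d$ matrix $H$ from a known bounded family of description length (log covering number) $p$. We give a randomized algorithm that finds an $\eps$-optimal point with $\tO(1+\Psi+p)$ evaluations, where $\Psi$ is an explicit function of the spectrum of $H$. Even an algorithm that is told $H$ needs $\Omega(\Psi)$ evaluations to reach an accuracy $\Theta(\eps/\log d)$, and the term $p$ cannot be removed in general. For strongly convex objectives there is no gap in the accuracy, and every model with $p=\tO(d)$ is learned at no cost beyond logarithmic factors. For the rank-one Kronecker model of LOREN on an $m\times n$ layer, we exhibit a regime with complexity $\widetilde\Theta(m+n)$, in which any method confined to the span of directions drawn independently of the objective needs $\widetilde\Omega(mn)$ of them. The results concern query counts only; the algorithm takes exponential time.
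\end{abstract}

\section{Introduction}

Zeroth-order (ZO) methods such as MeZO~\cite{malladi} fine-tune large models from forward passes alone. Several recent ones shape their perturbations with a learned model of the curvature. HiZOO~\cite{zhao} uses a diagonal matrix. LOREN, due to Seung, Lee and Ko~\cite{seung}, uses $I_m\otimes(\rho I_n+aa^\top)$ for each $m\times n$ layer and learns $a$ from the evaluations that also move the weights. The premise is that a model with few parameters can be learned in the course of the optimization, cheaply enough to pay for itself. The convergence bound in~\cite{seung} does not capture this, since it grows with both $mn$ and $\|a\|$. We ask whether the premise is true, and for which models.

There are two obstacles. First, the curvature matrix cannot be queried. It is only an upper bound on a Hessian that varies from point to point, and a stiff direction may show itself only when a step fails. One failed step may rule out a negligible part of the model, while reading the gradient that explains it costs $d$ evaluations. Second, the model may have to be revised many times. Restarting an accelerated method after each revision would multiply the cost of learning by the cost of optimizing.

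We show that for convex objectives with exact values the two costs add, whatever the model is. Our algorithm has three ingredients:
\begin{enumerate}[label=(\roman*),leftmargin=*,noitemsep]
\item A subspace learner measures each counterexample only as much as it learns from it. Its analysis shows that a vector which teaches little has a short description, and so can be found with few measurements.
\item A descent procedure turns every large gradient into either a decrease of the objective or a counterexample for a learner.
\item A cutting-plane method works in the span of a few sampled gradient components. It provides acceleration without momentum, and revisions of the model do not restart it.
\end{enumerate}

To state the results, let $f$ be convex, with $\nabla^2f\preceq H$ and a minimizer of norm at most $R$. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $H$, and put
\begin{equation}\label{eq:psi}
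\Psi_\eps(H)=\max_{i:\ \lambda_iR^2\ge\eps}\ i\cdot\min\Bigl\{i,\sqrt{\lambda_iR^2/\eps}\Bigr\},\qquad \max\emptyset=0 .
\end{equation}
A lower bound of Dorn et al.~\cite{dorn} implies that $\Omega(\Psi_{32\eps}(H))$ evaluations are needed for accuracy $\eps$ even when $H$ is known. Our contributions are the following.
\begin{itemize}[leftmargin=*,noitemsep]
\item If $H$ is an unknown member of any known bounded family of description length $p$, then $\tO(1+\Psi_{\eps'}(H)+p)$ exact evaluations suffice, where $\eps'=\Theta(\eps/\log 2d)$ (Theorem~\ref{thm:main}). No algebraic structure is required of the family.
\item For strongly convex objectives with known modulus, every model with $p=\tO(d)$ attains the known-curvature complexity up to logarithmic factors (Corollary~\ref{cor:sc}). This covers diagonal models, LOREN's model, and two-sided Kronecker models of nearly square layers.
\item For LOREN's model with a weak isotropic part and a moderate spike, the complexity is $\widetilde\Theta(m+n)$, while directions drawn independently of $f$ require $\widetilde\Omega(mn)$ (Corollary~\ref{cor:loren}). The case $m=1$ shows that the term $p$ is necessary in general.
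\end{itemize}
We do not analyze LOREN's own update rule, and we make no claim of small running time or memory.

\section{Related Work}

\textbf{Curvature-Dependent ZO Rates. } With $L=\lambda_1$, accelerated random search uses $O(d\sqrt{LR^2/\eps})$ evaluations~\cite{ns}, and cutting planes use $\tO(d^2)$~\cite{protasov,lsv}. The analyses in~\cite{malladi,yue,akiyama} replace the factor $dL$ of unaccelerated rates by a Hessian trace. Yue et al.~\cite{yue} also study accelerated bounds in terms of $\sum_i\sqrt{\lambda_i}$, for quadratics and, with an extra term linear in $d$, for functions with Lipschitz Hessians. When $H$ is known, accelerated coordinate descent in its eigenbasis uses $O(\sum_i\sqrt{\lambda_iR^2/\eps})$ partial derivatives~\cite{azqry,nstich}. Note that $\Psi_\eps(H)\le\min\{d^2,\sum_i\sqrt{\lambda_iR^2/\eps}\}$. None of these results bounds the cost of learning a curvature model.

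\textbf{Learning Structured Curvature. } With full gradients, multidimensional backtracking~\cite{kunstner} and online scaling~\cite{gao} compete with the best preconditioner in particular families, and Liu et al.~\cite{liu} learn the leading eigenvectors of a Hessian. The closest result for arbitrary families is that of Amsel et al.~\cite{amsel}. They approximate a matrix in Frobenius norm from a finite family $\cH$, using $O(\log|\cH|)$ scalar queries or $\tO(\sqrt{\log|\cH|})$ products with that matrix. Our matrix cannot be queried, and our bound includes the cost of the optimization.

\textbf{Techniques. } Our learner combines the halving algorithm~\cite{littlestone} with a determinant potential like that of greedy reduced bases~\cite{devore}. It uses the energy increment argument of weak regularity~\cite{fk}, and the principle that a vector with a short description can be recovered from few random measurements (see, e.g.,~\cite{bora}). Lemma~\ref{lem:dict}, which links description length to the drop in the potential, appears to be new. The optimizer borrows line search as a substitute for momentum~\cite{nggd}, the fact that the span of a few random examples preserves a margin~\cite{bbv}, and centroid queries with soft log-concave updates~\cite{pps}.

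\section{Preliminaries}

\subsection{Notations}
$\|\cdot\|$ is the Euclidean or operator norm, and $P_W$ is the orthogonal projector onto a subspace $W$. We set $\lambda_{d+1}=0$ and $f^*=\min f$, and fix
\[
\ell=\lceil\log_2 2d\rceil,\qquad \eta=\frac1{16\sqrt\ell},\qquad \theta=\frac{\eta^2}{512}.
\]
The notation $\tO$ hides factors polylogarithmic in $d$, $LR^2/\eps$ and the inverse failure probability, and in $L/\mu$ for $\mu$-strongly convex objectives. In intermediate statements it also hides logarithms of the parameters $k$, $\Lambda$ and $\Gamma$.

\subsection{Curvature Models}
\begin{definition}
For $H\succeq0$, the class $\cF(H,R)$ consists of the differentiable convex $f:\R^d\to\R$ that have a minimizer $x^*$ with $\|x^*\|\le R$ and satisfy
\[
f(y)\le f(x)+\ip{\nabla f(x)}{y-x}+\tfrac12(y-x)^\top H(y-x)\qquad\text{for all }x,y .
\]
A \emph{curvature model} is a nonempty set $\cH$ of matrices $0\preceq H\preceq LI$. Its \emph{description length} $p_\xi(\cH)$ is the natural logarithm of the least size of a $\xi$-net of $\cH$ in operator norm.
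\end{definition}
An algorithm knows $\cH$, $L$ and $R$, and obtains exact values of $f$ at points of its choice. If $\cH$ is the image of a subset of $[-1,1]^q$ under a map that is $C$-Lipschitz from $\ell_\infty$ to operator norm, then $p_\xi(\cH)\le q\ln(1+2C/\xi)$. Thus description length is the number of parameters, up to a logarithm.

The next lemma says that gradients lie near the leading eigenspaces of $H$. The proofs of the three lemmas in this section are in Appendix~\ref{app:prelim}.

\begin{lemma}\label{lem:coco}
Let $f\in\cF(H,R)$, and let $U$ be spanned by $s\ge0$ leading eigenvectors of $H$. For all $y,y'$ and $\gamma=\nabla f(y)-\nabla f(y')$,
\[
\dist(\nabla f(y),U)^2\le2\lambda_{s+1}(f(y)-f^*),\qquad \dist(\gamma,U)^2\le\lambda_{s+1}\ip{\gamma}{y-y'} .
\]
In particular, $\|\nabla f(y)\|^2\le2\lambda_1(f(y)-f^*)$ and $\nabla f$ is $\lambda_1$-Lipschitz.
\end{lemma}

\subsection{Linear Measurements of Gradients}
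We describe our algorithms in an idealized model with a noise level $\sigma>0$. \emph{Opening} the gradient at $y$ creates a hidden vector $g=\nabla f(y)+\sigma\zeta$, with a fresh $\zeta\sim\mathcal N(0,I_d)$. A \emph{measurement} of $g$ returns $\ip gu$ for a chosen $u$. An \emph{operation} is an evaluation of $f$, an opening or a measurement.

\begin{lemma}\label{lem:sim}
If $\nabla f$ is $\Lambda$-Lipschitz, a procedure with at most $Q$ operations can be simulated with at most $Q$ evaluations of $f$, up to total variation distance $1/100$.
\end{lemma}

\begin{lemma}[Sketching]\label{lem:sketch}
Let $r$ be a vector, $\cD$ a finite set of unit vectors, and $\omega,\beta_0\in(0,\frac12]$. Let $u_1,\dots,u_t$ be independent random sign vectors, with $t=O(\omega^{-2}\log((|\cD|+2)/\beta_0))$ large enough. With probability at least $1-\beta_0$,
\[
\Bigl|\tfrac1t\sum_i\ip r{u_i}^2-\|r\|^2\Bigr|\le\omega\|r\|^2,\qquad
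\Bigl|\tfrac1t\sum_i\ip r{u_i}\ip a{u_i}-\ip ra\Bigr|\le\omega\|r\|\quad\text{for all }a\in\cD .
\]
\end{lemma}
We call such a batch of measurements a \emph{sketch}, and say that it is \emph{accurate} if these inequalities hold. Every sketch uses fresh randomness.

\section{Methods}

\subsection{Learning a Subspace from Counterexamples}
Let $\cU$ be a known finite family of subspaces of $\R^d$ of dimension at most $s\ge1$, let $U^*\in\cU$ be unknown, and let $\Gamma\ge1$. A learner holds a subspace $W$, which need not belong to $\cU$.

\begin{definition}
A \emph{counterexample} to $W$ is a vector $\gamma\notin W$ such that
\[
\dist(\gamma,U^*)\le\eta\,\dist(\gamma,W)\qquad\text{and}\qquad\|\gamma\|\le\Gamma\,\dist(\gamma,W).
\]
\end{definition}
In each round an adaptive adversary supplies a hidden counterexample. The learner makes linear measurements of it and then revises $W$.

\begin{theorem}\label{thm:learn}
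Put $\bar s=2\eta^{-2}s\ln(1+\Gamma^2/\eta^2)$. As long as their sketches are accurate, the following two learners have $\dim W\le\bar s$ at the start of every round.
\begin{enumerate}[label=(\alph*),noitemsep]
\item The first uses $\tO(s+\ln|\cU|)$ rounds and measurements in total.
\item The second only ever enlarges $W$, and uses $\tO(s^2+\ln|\cU|)$ rounds and measurements in total.
\end{enumerate}
\end{theorem}

Part (a) is the main step. A single counterexample can require about $s$ measurements before it reveals anything, and there can be about $s$ rounds, so the cost has to be amortized. We weight each surviving hypothesis by a determinant that records how much of it lies outside $W$. Given $\gamma$, the learner searches dictionaries whose logarithmic sizes double, and stops at the first one that explains a noticeable new part of $\gamma$. That part is correlated with $U^*$, but not with any entry of the smaller dictionaries. The dictionaries are built so that such a vector must lower the logarithm of the total weight by about as much as it cost to find. The proof is in Appendix~\ref{app:learn}.

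\subsection{From Failed Steps to Counterexamples}\label{sec:cut}
We first show how to reduce the optimality gap from $2$ to $1$ when $R=1$. Let $k=2^J$ with $J\ge1$, let $\Lambda\ge1$, and let $\cH$ be finite. We assume
\begin{equation}\label{eq:standing}
f\in\cF(H,1),\qquad H\in\cH,\qquad H\preceq\Lambda I,\qquad \Psi_\theta(H)\le k^2,\qquad\ln|\cH|\le k^2 .
\end{equation}
For $0\le j\le J$, let $s_j=\min\{d,k^2/2^j\}$. Let $U_j(H')$ be the span of $s_j$ leading eigenvectors of $H'$, with ties broken by a fixed rule. Then
\begin{equation}\label{eq:spec}
\lambda_{s_j+1}(H)\le\theta\,4^j ,
\end{equation}
because otherwise the index $i=s_j+1>k^2/2^j\ge2^j$ would contribute more than $k^2$ to $\Psi_\theta(H)$.

We run one learner for each $j$, with family $\{U_j(H'):H'\in\cH\}$, target $U_j(H)$ and $\Gamma=21\Lambda$. It is of type (a) for $j<J$ and of type (b) for $j=J$. Its subspace $W_j$ has dimension at most $\bar s_j=\tO(k^2/2^j)$. Define
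\[
S_j=W_j+\dots+W_J,\qquad E_0=S_0^\perp,\qquad E_j=S_{j-1}\cap S_j^\perp\quad(1\le j\le J).
\]
This gives an orthogonal decomposition $\R^d=E_0\oplus\dots\oplus E_J\oplus W_J$, which changes whenever a learner moves. We have $E_j\perp W_j$ for all $j$, and $\dim E_j\le\bar s_{j-1}$ for $j\ge1$. Write $\Pi_j=P_{E_j}$.

Algorithm~\ref{alg:cut} maintains an incumbent $\bar x$ whose value never increases. Given a point $z$, it alternates line searches with trial steps in the spaces $E_j$ until the gradient is small in each of them. That gradient then separates $z$ from $x^*$.

\begin{algorithm}[t]
\caption{\textsc{Cut}$(z)$}\label{alg:cut}
\begin{enumerate}[leftmargin=*,noitemsep]
\item By line search, find $y\in[\bar x,z]$ with $f(y)\le f(\bar x)$ and $\ip{\nabla f(y)}{z-y}\ge-\frac18$. Set $\bar x\gets y$, and open the gradient $g$ at $y$.
\item For $0\le j\le J$, compute an estimate $\est_j$ of $\|\Pi_jg\|^2$ by a sketch with $\omega=\frac12$, using sign vectors in an orthonormal basis of $E_j$. Put $\est_j=0$ if $E_j=\{0\}$.
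\item If $\est_0>\frac1{32}$, give $g$ to learner $0$ and go to step 1.
\item If $\est_j>2^j$ for some $j\ge1$, then one of the sign vectors, rescaled, is a unit vector $u\in E_j$ with $\ip gu\ge\alpha:=\sqrt{2^j/\dim E_j}$. Put $\tau=4^{-j}\alpha$ and $y'=y-\tau u$.
\begin{itemize}[noitemsep]
\item If $f(y')\le f(y)-\tau\alpha/4$, set $\bar x\gets y'$.
\item Otherwise open the gradient $g'$ at $y'$ and give $g-g'$ to learner $j$.
\end{itemize}
In either case go to step 1.
\item Return $g$.
\end{enumerate}
\end{algorithm}

Put $\delta=\sqrt{\theta/d}/8$. We say that an execution is \emph{clean} as long as every opened gradient has noise of norm at most $\delta$, every sketch is accurate, and $f(\bar x)-f^*>1$.

\begin{lemma}\label{lem:cut}
Assume~\eqref{eq:standing}, and that initially $f(\bar x)-f^*\le2$. Consider $N$ successive calls to \textsc{Cut} with $\|z\|\le1$. While the execution is clean, every vector given to a learner is a counterexample, and the calls use $\tO(N+k^2)$ operations in total. Every returned $g$ satisfies
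\begin{equation}\label{eq:cut}
\ip g{z-x^*}\ge\tfrac34,\qquad\|g\|\le3\sqrt\Lambda,\qquad\|\Pi_0g\|\le\tfrac14,\qquad\|\Pi_jg\|^2\le2^{j+1}\quad(1\le j\le J).
\end{equation}
\end{lemma}
Here and in Proposition~\ref{prop:run}, $\tO$ also hides powers of $\log(2+\|\bar x\|)$ for the initial incumbent.

\subsection{Algorithm}
Algorithm~\ref{alg:run} runs a center-of-gravity method in a growing subspace $V$ of dimension $\tO(k)$. Each cut is read only on $V$, so it may be wrong about $x^*$. Occasionally the algorithm reads a component $\Pi_jg$ in full and adds it to $V$. If cuts were often wrong, these additions would reduce $\dist(x^*,V)^2$ by more than its initial value. The remaining errors are absorbed by down-weighting half-spaces instead of deleting them. The parameters are
\[
D=2\lceil\bar s_J\rceil+2\cdot10^5kJ,\qquad N=\bigl\lceil28\ln(168\sqrt\Lambda)\bigr\rceil D,\qquad q=\frac D{20N}.
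\]
The operation budget $Q=\tO(k^2)$ is fixed in the proof. We use noise level $\sigma=\delta/(10\sqrt{dQ})$ and sketch failure probability $\beta_0=1/(100Q)$.

\begin{algorithm}[t]
\caption{One run from an incumbent $\bar x$}\label{alg:run}
Start the learners. Let $B=0\in\R^{d\times D}$, and let $\varphi_0$ be the indicator of the unit ball of $\R^D$. The nonzero columns of $B$ will be an orthonormal basis of $V$. To enlarge $V$, fill the first zero columns. For $t=1,\dots,N$:
\begin{enumerate}[leftmargin=*,noitemsep]
\item Let $c_t$ be the centroid of $\varphi_{t-1}$, put $z_t=Bc_t$, and call $g_t\gets\textsc{Cut}(z_t)$.
\item Enlarge $V$ to $V+W_J$, and measure $b_t=B^\top g_t$.
\item Set $\varphi_t(w)=\varphi_{t-1}(w)\exp\bigl(-\max\{0,\frac12+\ip{b_t}{w-c_t}\}\bigr)$.
\item Choose at most one $j\in\{1,\dots,J\}$, each with probability $q2^j/(2k)$. If $j$ is chosen, read $\Pi_jg_t$ with $\dim E_j$ measurements and add it to $V$.
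\end{enumerate}
Stop early if $Q$ operations have been used, if $\dim V$ would exceed $D$, or if a learner cannot proceed. Return $\bar x$.
\end{algorithm}

\subsection{Convergence Analysis}
The proofs of Lemma~\ref{lem:cut} and of the next two results are in Appendix~\ref{app:conv}.

\begin{proposition}\label{prop:run}
Algorithm~\ref{alg:run} uses $\tO(k^2)$ evaluations and never increases $f(\bar x)$. If~\eqref{eq:standing} holds and initially $f(\bar x)-f^*\le2$, then with probability at least $\frac12$ it returns a point with $f(\bar x)-f^*\le1$.
\end{proposition}

\begin{theorem}[Main theorem]\label{thm:main}
Let $\cH$ be any curvature model, let $R,\eps>0$ and $\beta\in(0,\frac12]$, and put $\eps'=\theta\eps/4=\eps/(2^{19}\ell)$. There is a randomized algorithm with the following property. For every $H\in\cH$ and $f\in\cF(H,R)$, with probability at least $1-\beta$, the best of its first
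\[
\tO\bigl(1+\Psi_{\eps'}(H)+p_{\eps'/R^2}(\cH)\bigr)
\]
evaluated points satisfies $f(x)-f^*\le\eps$.
\end{theorem}
The algorithm is not given the spectrum of $H$. It can be stopped at any time, so an upper bound on $\Psi_{\eps'}(H)$ gives a fixed budget.

\section{Lower Bounds and Consequences}
We call an algorithm \emph{successful} on a class if, for each member, it outputs an $\eps$-optimal point with probability at least $2/3$. The proofs for this section are in Appendix~\ref{app:lower}. The first statement is a direct consequence of~\cite{dorn}.

\begin{proposition}\label{prop:known}
Fix $H$. An algorithm that is successful on $\cF(H,R)$ needs a budget of at least $\Psi_{32\eps}(H)/4096$ evaluations.
\end{proposition}

So Theorem~\ref{thm:main} matches the known-curvature complexity up to the additive description length, logarithmic factors, and a factor $O(\ell)$ in the accuracy. Strong convexity removes the last of these. For $H\succeq\mu I$, put
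\[
\Psi^\mu(H)=\max_{1\le i\le d}\ i\cdot\min\bigl\{i,\sqrt{\lambda_i/\mu}\bigr\}\ \ge\ d .
\]

\begin{corollary}\label{cor:sc}
Suppose in Theorem~\ref{thm:main} that $f$ is also $\mu$-strongly convex, with $\mu>0$ known. Then $\tO(\Psi^\mu(H)+p_{\theta\mu/32}(\cH))$ evaluations suffice. If $\eps\le\mu R^2/32$, then $\Psi^\mu(H)/4096$ evaluations are necessary on this class even when $H$ is known. Hence, for such $\eps$, if $p_{\theta\mu/32}(\cH)=\tO(d)$, the algorithm attains the known-curvature complexity $\widetilde\Theta(\Psi^\mu(H))$ for every $H\in\cH$.
\end{corollary}

The condition on $p$ holds for diagonal matrices and for LOREN's layerwise model. It holds for Kronecker products $A_1\otimes A_2$ of positive semidefinite factors of comparable sizes, as in Shampoo~\cite{shampoo}. It also holds for sums of polylogarithmically many such products, and for nonnegative diagonal matrices plus positive semidefinite matrices of polylogarithmic rank.

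Without strong convexity, the description length can be the dominant term, and the complexity can be far below $d$. Consider LOREN's model on one layer, with $d=mn$ and $\rho,\lambda>0$:
\[
\cH_{\rho,\lambda}=\{I_m\otimes(\rho I_n+\lambda aa^\top):\|a\|=1\}.
\]

\begin{proposition}\label{prop:loren}
Let $\rho R^2\le\eps$ and $\lambda R^2\ge12\eps$. Suppose that an algorithm is successful on $\cF(H,R)$ for all $H\in\cH_{\rho,\lambda}$.
\begin{enumerate}[label=(\alph*),noitemsep]
\item If it uses at most $T$ evaluations, then $T+1\ge n\rho R^2/(18\eps)$.
\item If its output lies in the span of $T$ vectors drawn independently of $f$, then $T\ge mn\rho R^2/(18\eps)$.
\end{enumerate}
\end{proposition}

\begin{corollary}\label{cor:loren}
For $\rho R^2=\eps'/2$ and $\lambda R^2=32\eps$, the query complexity under $\cH_{\rho,\lambda}$ is $\widetilde\Theta(m+n)$. Algorithms as in Proposition~\ref{prop:loren}(b) need $\widetilde\Omega(mn)$ directions.
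\end{corollary}

The restriction in (b) covers MeZO started at the origin, with any step sizes and any number of perturbations per step, and with or without heavy-ball momentum. On a square layer, learning the curvature therefore reduces the cost from $\widetilde\Omega(d)$ to $\tO(\sqrt d)$. For $m=1$, the same example has $\Psi_{\eps'}=\tO(1)$ and $p=\tO(n)$, and it needs $\widetilde\Omega(n)$ evaluations. So the dependence on $p$ in Theorem~\ref{thm:main} cannot be improved by more than logarithmic factors for all models, although it can be for some.

\section{Conclusions}
For convex objectives with exact values, any bounded curvature model can be learned during the optimization, at an additive query cost nearly linear in its description length. This gives a worst-case justification for few-parameter models such as LOREN's. The result has clear limits. The learner sums over a net of the model and searches exponentially large dictionaries. The model bounds the curvature only from above, and the distance to the optimum is Euclidean. We leave open whether a fast, low-memory update attains the bound for Kronecker models, and what survives under minibatch noise or without convexity.

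\appendix

\section{Proofs of the Preliminary Lemmas}\label{app:prelim}

\subsection{Proof of Lemma~\ref{lem:coco}}
Let $\phi(x)=f(x)-f(y')-\ip{\nabla f(y')}{x-y'}\ge0$ and $v=P_{U^\perp}\gamma$. Since $\nabla\phi(y)=\gamma$, for every $t>0$
\[
0\le\phi(y-tv)\le\phi(y)-t\|v\|^2+\tfrac12t^2\lambda_{s+1}\|v\|^2 .
\]
Optimizing over $t$ gives $\|v\|^2\le2\lambda_{s+1}\phi(y)$. The choice $y'=x^*$ proves the first inequality. Averaging with the same bound for $y$ and $y'$ exchanged proves the second. The last sentence is the case $s=0$. \qed

\subsection{Proof of Lemma~\ref{lem:sim}}
Evaluate $f(y)$ when the gradient at $y$ is opened. By Gram--Schmidt, a measurement of this gradient reduces to earlier ones and at most one measurement along a unit vector $u$ orthogonal to them. In the idealized model, the conditional law of the new answer is $\mathcal N(\ip{\nabla f(y)}u,\sigma^2)$. We answer instead with a sample from $\mathcal N((f(y+hu)-f(y))/h,\sigma^2)$, where $h=\sigma/(100\Lambda Q)$. The means differ by at most $\Lambda h/2$, so the two laws are within $\Lambda h/\sigma=1/(100Q)$ in total variation. Couple the answers one at a time. \qed

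\subsection{Proof of Lemma~\ref{lem:sketch}}
For a fixed $x$, the mean of the $\ip x{u_i}^2$ lies in $(1\pm\omega)\|x\|^2$ except with probability $2e^{-\Omega(t\omega^2)}$~\cite{achlioptas}. Assume $\|r\|=1$, apply this to $r$ and to all $r\pm a$, and polarize. The error in $\ip ra$ is at most $\frac\omega4(\|r+a\|^2+\|r-a\|^2)=\omega$. \qed

\section{Analysis of the Subspace Learner}\label{app:learn}

\subsection{The Potential}
The \emph{state} of a learner is its subspace $W$ together with a set $\cV\subseteq\cU$ of surviving hypotheses. Initially $W=\{0\}$ and $\cV=\cU$. Put $\chi=\Gamma^2/\eta^2$. For $U\in\cV$, let $M_U$ be the compression of $I+\chi P_U$ to $W^\perp$, and define
\[
K_U=I-M_U^{-1},\qquad Z=\sum_{U\in\cV}\det M_U,\qquad \pi(U)=\frac{\det M_U}Z,\qquad\bar K=\E_{U\sim\pi}K_U .
\]
We use three facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=*,noitemsep]
\item $0\preceq K_U\preceq I$, the rank of $K_U$ is at most $s$, and $1\le\det M_U\le(1+\chi)^s$.
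\item Adding a unit vector $u\in W^\perp$ to $W$ multiplies $\det M_U$ by $1-u^\top K_Uu$. Hence it multiplies $Z$ by $1-u^\top\bar Ku$.
\item If $W\subseteq W'$, and $K'_U$ is the operator defined by $W'$, then the compression of $K_U$ to $W'^\perp$ is $\preceq K_U'$.
\end{enumerate}
Fact (F1) holds because $M_U-I$ is positive semidefinite, with rank at most $s$ and norm at most $\chi$. Fact (F2) is Cramer's rule for a diagonal entry of $M_U^{-1}$. Fact (F3) follows from the Schur complement formula: a compression of the inverse of a positive definite matrix dominates the inverse of the compression.

\subsection{Vectors That Teach Little Have Short Descriptions}
We need two standard results.
\begin{itemize}[leftmargin=*,noitemsep]
\item Matrix Hoeffding inequality~\cite{tropp}. If $X_1,\dots,X_\nu$ are independent centered symmetric matrices of order at most $d$ with $\|X_i\|\le1$, then $\Pr[\lambda_{\max}(\frac1\nu\sum_iX_i)\ge t]\le de^{-\nu t^2/8}$.
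\item The $\varepsilon$-net theorem~\cite{hw}. For a probability measure on $\R^d$ and $\varepsilon\in(0,1)$, some set of $O(\frac d\varepsilon\log\frac{2d}\varepsilon)$ points of its support meets every closed half-space of measure at least $\varepsilon$.
\end{itemize}
Put $\nu=\lceil8\eta^{-4}\ln2d\rceil$.

\begin{lemma}\label{lem:dict}
For every state with $W\ne\R^d$ there are finite sets $\emptyset=\cD_0\subseteq\cD_1\subseteq\dots\subseteq\cD_\ell$ of unit vectors in $W^\perp$ with the following properties. We have $\ln|\cD_i|=O(2^i+\ell)$, and $\cD_\ell$ contains a $\frac12$-net of the unit sphere of $W^\perp$. Moreover, let $1\le i\le\ell$, let $v\in W^\perp$ be a unit vector, and let $\pi'$ be a probability distribution on $\cV$, such that
\begin{enumerate}[label=(\roman*),noitemsep]
\item $|\ip av|<\eta$ for all $a\in\cD_{i-1}$;
\item $\pi'\le e^G\pi$, and $v^\top K_Uv\ge4\eta^2$ for all $U$ in the support of $\pi'$;
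\item $\E_{\pi'}K_U$ has at most $h$ eigenvalues greater than $\eta^2$.
\end{enumerate}
Then $2^i\le2\nu G+3h+2$.
\end{lemma}

\begin{proof}
Define a probability measure $\cQ$ on the unit sphere of $W^\perp$ as follows. Draw $U_1,\dots,U_\nu$ independently from $\pi$, and put $\widehat K=\frac1\nu\sum_tK_{U_t}$. Let $T$ be the span of the eigenvectors of $\widehat K$ with eigenvalues greater than $2\eta^2$. Output a uniformly random unit vector $a\in T$, or a fixed unit vector if $T=\{0\}$. This measure depends only on the state.

For $i\ge1$, form $\cD_i$ by adding to $\cD_{i-1}$ a set that meets every closed half-space of $\cQ$-measure at least $e^{-2^i}$. Add to $\cD_\ell$ a $\frac12$-net of size at most $5^d\le e^{2^\ell}$. The size bounds follow from the $\varepsilon$-net theorem.

Now take $i$, $v$ and $\pi'$ as in the statement. Call a tuple $(U_1,\dots,U_\nu)$ \emph{good} if all its entries lie in the support of $\pi'$ and $\widehat K\preceq\E_{\pi'}K_U+\eta^2I$. By the matrix Hoeffding inequality, a tuple drawn from $\pi'$ is good with probability at least $\frac12$. By (ii), a tuple drawn from $\pi$ is then good with probability at least $\frac12e^{-\nu G}$.

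For a good tuple, (iii) gives $\dim T\le h$. Also $\widehat K\preceq I$, so
\[
4\eta^2\le v^\top\widehat Kv\le\|P_Tv\|^2+2\eta^2 ,
\]
and hence $\|P_Tv\|\ge\sqrt2\,\eta$. The unit sphere of $T$ has a $\frac34$-net of size at most $(1+8/3)^h\le4^h$. Therefore $a$ is within distance $\frac34$ of $P_Tv/\|P_Tv\|$ with probability at least $4^{-h}$. In that case $\ip av\ge\frac{23}{32}\|P_Tv\|\ge\eta$. We conclude that
\[
\cQ\{a:\ip av\ge\eta\}\ \ge\ \tfrac12\,e^{-\nu G}\,4^{-h}.
\]
By (i), $\cD_{i-1}$ misses this half-space. For $i\ge2$ its measure is therefore less than $e^{-2^{i-1}}$, which gives $2^{i-1}<\nu G+h\ln4+\ln2$. For $i=1$ the claim is trivial, since $G\ge0$.
\end{proof}

\subsection{Measuring a Counterexample}
\begin{lemma}\label{lem:extract}
Suppose that $U^*\in\cV$ and that $\gamma$ is a counterexample to $W$. If its sketches are accurate, the learner can find an index $1\le i\le\ell$ and a unit vector $v\in W^\perp$, using $\tO(2^i)$ measurements, such that
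\[
v^\top K_{U^*}v\ge4\eta^2\qquad\text{and}\qquad|\ip av|<\eta\ \text{ for all }a\in\cD_{i-1}.
\]
\end{lemma}

\begin{proof}
Let $r_0=P_{W^\perp}\gamma$. Use one sketch with $\omega=\frac12$ to rescale $\gamma$ so that $1\le\|r_0\|\le2$. Maintain a subspace $F\subseteq W^\perp$, initially zero, together with the explicit vector $P_Fr_0$. The residual $r=r_0-P_Fr_0$ can be measured by measuring $\gamma$ along projected directions.

Stage $i=1,2,\dots$ repeats the following step. Sketch $r$ with $\omega=\eta^2/8$, which estimates every $\ip ar$, $a\in\cD_i$, to within $\eta^2/4$. If some estimate exceeds $\eta^2/2$ in absolute value, add the corresponding $a$ to $F$, and update $P_Fr_0$ with one measurement. Otherwise end the stage, and call the residual $r_i$. Thus
\begin{equation}\label{eq:resid}
|\ip a{r_i}|\le\eta^2\qquad\text{for all }a\in\cD_i .
\end{equation}
Each addition lowers $\|r\|^2$ by at least $\eta^4/16$, so there are at most $64\eta^{-4}$ additions in all. The first $i$ stages therefore use $\tO(2^i)$ measurements.

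The differences $r_{i-1}-r_i$ are known explicitly. They are the projections of $r_0$ onto mutually orthogonal subspaces. Stop after the first stage with $\|r_{i-1}-r_i\|\ge8\eta$. Such a stage exists. Indeed, since $\cD_\ell$ contains a $\frac12$-net, \eqref{eq:resid} gives $\|r_\ell\|\le2\eta^2\le\frac12$. The $\ell$ squared differences then sum to at least $\frac34$, whereas $(8\eta)^2=1/(4\ell)$.

Let $v=(r_{i-1}-r_i)/\|r_{i-1}-r_i\|$. Then $\ip v{r_0}=\|r_{i-1}-r_i\|\ge8\eta$. For $a\in\cD_{i-1}\subseteq\cD_i$, \eqref{eq:resid} gives $|\ip av|\le2\eta^2/(8\eta)<\eta$.

It remains to compare $v$ with $U^*$. Write $M=M_{U^*}=I+\chi AA^\top$, where $A=P_{W^\perp}P_{U^*}$, and let $K=K_{U^*}$. Then $\|M^{-1/2}A\|\le\chi^{-1/2}$. Since $r_0=A\gamma+P_{W^\perp}(\gamma-P_{U^*}\gamma)$, the definition of a counterexample yields
\[
\|M^{-1/2}r_0\|\le\chi^{-1/2}\|\gamma\|+\dist(\gamma,U^*)\le2\eta\|r_0\|\le4\eta .
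\]
By Cauchy--Schwarz, and because $K\preceq I$ and $M^{-1}\preceq I$,
\[
8\eta\le\ip v{r_0}=v^\top Kr_0+v^\top M^{-1}r_0\le2\sqrt{v^\top Kv}+4\eta .
\]
Hence $v^\top Kv\ge4\eta^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:learn}}
In each round, both learners obtain $(i,v)$ from Lemma~\ref{lem:extract} and \emph{discard} every $U\in\cV$ with $v^\top K_Uv<4\eta^2$. The target is never discarded, so $Z\ge1$ at all times. The initial value $Z_0$ satisfies $\ln Z_0\le\ln|\cU|+s\ln(1+\chi)$.

\paragraph{The first learner.}
To \emph{close} a state, repeatedly add a top eigenvector of the current $\bar K$ to $W$, until $\bar K\preceq\eta^2I$. This needs no measurements. By (F2), each addition lowers $\ln Z$ by at least $\eta^2$. For fixed $\cV$ we have $|\cV|\le Z\le|\cV|(1+\chi)^s$, so one closure adds at most $\bar s/2$ dimensions.

The learner closes its initial state. In each round it discards and then closes. If afterwards $\dim W\ge\bar s$, it \emph{resets} $W$ to $\{0\}$, keeps $\cV$, and closes again. So every round starts from a closed state with $\dim W<\bar s$.

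Consider one round, and let $\pi$ and $K_U$ refer to its start. Let $G$ be the decrease of $\ln Z$ caused by discarding and closing, before any reset. Let $h$ be the number of dimensions added by that closure, so that $h\le G/\eta^2$. Since $v^\top\bar Kv\le\eta^2$, Markov's inequality shows that the survivors have $\pi$-mass at most $\frac14$. Thus $G\ge\ln4$.

Let $W'$, $\pi'$ and $K_U'$ refer to the state after this closure. Determinants only decrease, so $\pi'\le e^G\pi$, and $\pi'$ is supported on survivors. By (F3), the compression of $\E_{\pi'}K_U$ to $W'^\perp$ is $\preceq\E_{\pi'}K'_U\preceq\eta^2I$. As $W'^\perp$ has codimension $h$ in $W^\perp$, the matrix $\E_{\pi'}K_U$ has at most $h$ eigenvalues greater than $\eta^2$. Lemma~\ref{lem:dict} now gives $2^i=\tO(G)$. So the round uses $\tO(G)$ measurements.

Finally, let $G_{\rm all}$ be the sum of all decreases of $\ln Z$. A reset raises $\ln Z$ by at most $s\ln(1+\chi)$. Since the previous reset, or since the start, at least $\bar s$ dimensions were added, and they lowered $\ln Z$ by at least $\eta^2\bar s=2s\ln(1+\chi)$. The resets therefore undo at most half of $G_{\rm all}$, and $G_{\rm all}\le2\ln Z_0$. This bounds both the number of rounds and the number of measurements by $\tO(s+\ln|\cU|)$.

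\paragraph{The second learner.}
This learner never closes or resets. After discarding, it adds $v$ to $W$. By (F2), each round multiplies $\det M_{U^*}$ by at most $1-4\eta^2$. By (F1) there are at most $\bar s$ rounds, and so $\dim W\le\bar s$.

Let $G$ be the decrease of $\ln Z$ caused by discarding in one round, and let $\pi'\le e^G\pi$ be $\pi$ conditioned on survival. The trace of $\E_{\pi'}K_U$ is at most $s$, so Lemma~\ref{lem:dict} applies with $h\le s/\eta^2$. The round therefore uses $\tO(G+s)$ measurements. As $Z$ never increases, the values of $G$ sum to at most $\ln Z_0$. The total is $\tO(s^2+\ln|\cU|)$. \qed

\section{Convergence Analysis}\label{app:conv}

\subsection{Proof of Lemma~\ref{lem:cut}}
Every incumbent has gap at most $2$. By Lemma~\ref{lem:coco}, its gradient has norm at most $2\sqrt\Lambda$. Hence $\|g\|\le3\sqrt\Lambda$ in step 1.

\paragraph{The line search.}
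Let $\varrho=\|z-\bar x\|$ and $\phi(t)=f(\bar x+t(z-\bar x))$. Ternary search finds an interval of length at most $\iota$ that contains a minimizer $t^*$ of $\phi$ on $[0,1]$. Let $t$ be its left endpoint, and let $y$ be the corresponding point. Convexity gives $\phi(t)\le\phi(0)$. If $t^*<1$, then $\phi'(t^*)\ge0$, and so
\[
\ip{\nabla f(y)}{z-y}=(1-t)\phi'(t)\ge-\iota\Lambda\varrho^2 .
\]
If $t^*=1$, then $\|z-y\|\le\iota\varrho$, and the inner product is at least $-2\iota\sqrt\Lambda\varrho$. Thus $O(\log(2+\Lambda\varrho))$ evaluations suffice for step 1. Line searches do not increase $\max\{1,\|\bar x\|\}$, and each accepted step has length $\tau\le1$. So $\varrho$ is at most $2$ plus the initial norm of $\bar x$ plus the number of accepted steps.

\paragraph{Step 3 supplies a counterexample.}
Accuracy of the sketch gives $\|\Pi_0g\|^2\ge\frac23\est_0>\frac1{49}$. Since $E_0\perp W_0$, we get $\dist(g,W_0)>\frac17$. By Lemma~\ref{lem:coco} and~\eqref{eq:spec},
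\[
\dist(g,U_0(H))\le2\sqrt\theta+\delta\le3\sqrt\theta\le\eta/7 .
\]
Also $\|g\|\le3\sqrt\Lambda\le\Gamma/7$.

\paragraph{A failed step supplies a counterexample.}
Suppose that $f(y)-f(y')<\tau\alpha/4$. By convexity, $\ip{\nabla f(y')}u<\alpha/4$. Put $\gamma=\nabla f(y)-\nabla f(y')$ and $b=\ip\gamma u$. Since $\alpha\ge d^{-1/2}$, we have
\[
b\ge\alpha-\delta-\alpha/4\ge\alpha/2\qquad\text{and}\qquad 2\delta\le b\sqrt\theta/2 .
\]
The vector $g-g'$ is within $2\delta$ of $\gamma$, and $u\perp W_j$. Hence $\dist(g-g',W_j)\ge b-2\delta\ge b/2$. By Lemma~\ref{lem:coco} and~\eqref{eq:spec},
\[
\dist(\gamma,U_j(H))^2\le\theta4^j\tau b=\theta\alpha b\le2\theta b^2 .
\]
Therefore $\dist(g-g',U_j(H))\le2b\sqrt\theta\le\eta b/2$. Finally, $\tau\le2b$ gives $\|g-g'\|\le\Lambda\tau+2\delta\le\Gamma b/2$.

\paragraph{Counting operations.}
Theorem~\ref{thm:learn} therefore applies to every learner. We have $s_j\le k^2$, $s_J\le k$ and $\ln|\cH|\le k^2$. So the learners use $\tO(k^2)$ rounds and measurements in total. An accepted step at level $j$ lowers $f$ by at least
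\[
\frac{\tau\alpha}4=\frac1{4\cdot2^j\dim E_j}\ge\frac1{4\cdot2^j\,\bar s_{j-1}}=\frac1{\tO(k^2)} ,
\]
so there are $\tO(k^2)$ accepted steps. Each pass through Algorithm~\ref{alg:cut} ends with a counterexample, an accepted step or a return. Outside the learners, a pass uses $\tO(1)$ operations. The total is $\tO(N+k^2)$.

\paragraph{The returned vector.}
The bounds on $\Pi_jg$ in~\eqref{eq:cut} follow from $\|\Pi_jg\|^2\le2\est_j$. By convexity and step 1,
\[
\ip g{z-x^*}\ge\ip{\nabla f(y)}{z-y}+(f(y)-f^*)-2\delta\ge-\tfrac18+1-\tfrac18=\tfrac34 .\qquad\qed
\]

\subsection{Proof of Proposition~\ref{prop:run}}
We work in the idealized model. The bound on the number of evaluations and the monotonicity of $f(\bar x)$ hold by construction. A run has at most $Q$ openings and at most $Q$ sketches. By Markov's inequality for $\|\zeta\|^2$ and a union bound, with probability at least $1-2/100$ all noise vectors have norm at most $\delta$ and all sketches are accurate. We show that the run is unlikely to remain clean until it stops.

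\paragraph{The cuts are nearly valid.}
Let $B_t$, $V_t$ and $\Pi_j$ have their values after step 2 of round $t$. Put
\[
r_t=x^*-P_{V_t}x^*,\qquad e_{t,j}=\ip{\Pi_jg_t}{r_t},\qquad e_t=\sum_{j=1}^Je_{t,j}.
\]
Set $e_t=0$ if the run does not reach step 4 of round $t$ while clean. Otherwise~\eqref{eq:cut} holds for $g_t$. Adding $\Pi_jg_t$ to $V$ then lowers $\dist(x^*,V)^2$ by at least $e_{t,j}^2/2^{j+1}$. Conditionally on everything before step 4, the expected decrease is at least
\[
\sum_{j=1}^J\frac{q2^j}{2k}\cdot\frac{e_{t,j}^2}{2^{j+1}}\ \ge\ \frac q{4kJ}\,e_t^2 .
\]
The squared distance starts at no more than $1$ and never increases. Hence $\E\sum_te_t^2\le4kJ/q\le N/2500$. With probability at least $9/10$,
\begin{equation}\label{eq:small}
\sum_te_t^2<N/196 .
\end{equation}

\paragraph{A clean run does not stop early.}
The expected number of additions in step 4 is at most $qN=D/20$. So with probability at least $9/10$ there are at most $D/2$ of them. The subspace $W_J$ only grows, so step 2 adds at most $\bar s_J\le D/2$ dimensions in total. In this case $\dim V\le D$.

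While the run is clean, step 4 uses in expectation at most $\sum_j\frac{q2^j}{2k}\bar s_{j-1}=\tO(k)$ measurements per round. With probability at least $9/10$, its total cost is at most ten times the resulting bound, and so is $\tO(Nk)$. Step 2 uses at most $ND$ measurements, and the calls to \textsc{Cut} use $\tO(N+k^2)$ operations. Since $N,D=\tO(k)$, the sum is $\tO(k^2)$. It depends on $Q$ only through powers of $\log Q$, so we can fix $Q=\tO(k^2)$ larger than this sum.

\paragraph{A clean run cannot finish.}
Suppose that the run completes $N$ rounds while clean. Let $w^*=B^\top x^*$ for the final matrix $B$. Then $\|w^*\|\le1$, and $B_tw^*=P_{V_t}x^*$ for all $t$. The function $\varphi_{t-1}$ is even in each coordinate whose column of $B$ is zero at the start of round $t$. Those coordinates of $c_t$ vanish, so $z_t=B_tc_t$. Since $W_J\subseteq V_t$, the component of $g_t$ in $W_J$ is orthogonal to $r_t$. By~\eqref{eq:cut},
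\begin{equation}\label{eq:loss}
\tfrac12+\ip{b_t}{w^*-c_t}=\tfrac12+\ip{g_t}{x^*-z_t}-\ip{\Pi_0g_t}{r_t}-e_t\le\tfrac12-\tfrac34+\tfrac14+|e_t|=|e_t| .
\end{equation}

Each $\varphi_t$ is log-concave. By Gr\"unbaum's inequality for log-concave densities~\cite{lv}, every closed half-space that contains the centroid carries at least a $1/e$ fraction of the mass. On $\{w:\ip{b_t}{w-c_t}\ge0\}$, the update multiplies the density by at most $e^{-1/2}$, and it increases the density nowhere. As $(1-e^{-1/2})/e>1/7$, we obtain
\[
\int\varphi_N\le e^{-N/7}\int\varphi_0 .
\]

For a lower bound, put $\kappa=1/(168\sqrt\Lambda)$. The ball $\{(1-\kappa)w^*+\kappa w:\|w\|\le1\}$ lies in the unit ball, and all its points are within $2\kappa$ of $w^*$. We have $2\kappa\|b_t\|\le1/28$. So by~\eqref{eq:loss}, round $t$ multiplies the density on this ball by at least $\exp(-|e_t|-1/28)$. Thus
\[
\int\varphi_N\ge\kappa^D\exp\Bigl(-\sum_t|e_t|-\frac N{28}\Bigr)\int\varphi_0 .
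\]
Since $D\ln(1/\kappa)\le N/28$, the two bounds give $\sum_t|e_t|\ge N/14$. By Cauchy--Schwarz, this contradicts~\eqref{eq:small}.

So outside events of total probability $2/100+3/10$, the run ceases to be clean, and it does so because $f(\bar x)-f^*\le1$. Lemma~\ref{lem:sim} adds $1/100$ to the failure probability, which remains below $\frac12$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
Put $\xi=\eps'/R^2$. Take a smallest $\xi$-net of $\cH$ and add $\xi I$ to each element, obtaining a set $\cH^+$ with $\ln|\cH^+|=p_\xi(\cH)$. Some $H^+\in\cH^+$ satisfies $H\preceq H^+\preceq H+2\xi I$, so $f\in\cF(H^+,R)$. If $\lambda_i(H^+)\ge4\xi$, then $\lambda_i(H)\ge2\xi$ and $\lambda_i(H^+)\le2\lambda_i(H)$. Since $\theta\eps=4\eps'$, it follows that
\[
\Psi_{\theta\eps}(H^+)\le\Psi_{\eps'}(H).
\]

Fix a power of two $k\ge2$ with $k^2\ge p_\xi(\cH)$, and let $t_0=\lceil\log_2(2+LR^2/\eps)\rceil$. Start from $\bar x=0$. For $t=t_0,\dots,0$, put $\Delta=2^t\eps$ and perform $\lceil\log_2((t_0+1)/\beta)\rceil$ successive runs of Algorithm~\ref{alg:run}. These runs are applied to $x\mapsto f(Rx)/\Delta$, with the model $(R^2/\Delta)\cH^+$ and $\Lambda=1+(L+\xi)R^2/\Delta$. Each run starts from the incumbent of the previous one and increases $\max\{1,\|\bar x\|\}$ by at most $Q$. The whole procedure therefore uses $\tO(k^2)$ evaluations.

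Suppose that also $k^2\ge\Psi_{\eps'}(H)$. Since $\Psi_\eps$ is nonincreasing in $\eps$, condition~\eqref{eq:standing} holds in every phase. The initial gap is at most $LR^2/2\le2^{t_0}\eps$. By Proposition~\ref{prop:run}, a phase that starts with gap at most $2\Delta$ ends with gap at most $\Delta$, except with probability $\beta/(t_0+1)$. The final incumbent is thus $\eps$-optimal with probability at least $1-\beta$.

The algorithm performs this procedure for all admissible $k$ in increasing order. The cost up to and including the first $k$ with $k^2\ge\Psi_{\eps'}(H)$ is $\tO(1+\Psi_{\eps'}(H)+p_\xi(\cH))$. The logarithms of $k$ are absorbed, because $\Psi_{\eps'}(H)\le d^2$ and $p_\xi(\cH)\le d^2\ln(1+2L/\xi)$. \qed

\section{Proofs of the Lower Bounds and Corollaries}\label{app:lower}

We use Theorem~2.1 and Corollary~2.4 of Dorn et al.~\cite{dorn}. They concern $L_0$-smooth convex functions on $\R^i$ with a minimizer of norm at most $R$, for $0<\eps\le L_0R^2/32$. Every successful randomized exact-value algorithm, with unrestricted queries and output, needs a budget of at least
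\[
\frac i{4096}\min\Bigl\{i,\sqrt{L_0R^2/\eps}\Bigr\}.
\]
On the $\mu$-strongly convex subclass, where $0<\mu\le L_0$, the same bound holds with $\sqrt{L_0/\mu}$ included in the minimum.

\subsection{Proof of Proposition~\ref{prop:known}}
Take $i$ with $\lambda_iR^2\ge32\eps$, and let the columns of $A$ be $i$ leading orthonormal eigenvectors of $H$. If $f_0$ is $\lambda_i$-smooth and convex on $\R^i$, with a minimizer of norm at most $R$, then $f(x)=f_0(A^\top x)$ belongs to $\cF(H,R)$. An algorithm for $f$ yields one for $f_0$ with the same budget. Apply the cited bound and maximize over $i$. \qed

\subsection{Proof of Corollary~\ref{cor:sc}}
Strong convexity implies $H\succeq\mu I$. For fixed $k$, apply the procedure from the proof of Theorem~\ref{thm:main} repeatedly. The $t$-th application, $t\ge0$, is centered at the previous output and has radius $R_t=2^{-t}R$ and accuracy $\eps_t=\mu R_t^2/8$. A successful application returns a point within $R_t/2$ of $x^*$. After $O(\log(2+LR^2/\eps))$ applications we have $\eps_t\le\eps$, and we divide $\beta$ among them. In every application the net has precision $\theta\mu/32$, and the value of $\Psi$ is at most $\sqrt{32/\theta}\,\Psi^\mu(H)$. Doubling $k$ as before proves the upper bound.

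For the lower bound, take any $i$ and use $f(x)=f_0(A^\top x)+\frac\mu2\|x-AA^\top x\|^2$, where $f_0$ is $\lambda_i$-smooth and $\mu$-strongly convex. This function is $\mu$-strongly convex and belongs to $\cF(H,R)$. If $x$ is $\eps$-optimal for $f$, then $A^\top x$ is $\eps$-optimal for $f_0$. For $\eps\le\mu R^2/32$, the cited bound is $\frac i{4096}\min\{i,\sqrt{\lambda_i/\mu}\}$. \qed

\subsection{Proof of Proposition~\ref{prop:loren}}
For unit vectors $b\in\R^m$ and $a\in\R^n$, put $u=b\otimes a$ and
\[
f(x)=\frac\rho2\|x\|^2+\frac\lambda2(\ip ux-R)^2 .
\]
Its Hessian is dominated by $I_m\otimes(\rho I_n+\lambda aa^\top)$, its minimizer is $\frac{\lambda R}{\lambda+\rho}u$, and $f^*\le\rho R^2/2\le\eps/2$. An $\eps$-optimal point $x$ therefore has $\|x\|^2\le3\eps/\rho$ and $(\ip ux-R)^2\le3\eps/\lambda\le R^2/4$. So every subspace $S$ that contains such a point satisfies
\begin{equation}\label{eq:overlap}
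\|P_Su\|^2\ge\frac{\ip ux^2}{\|x\|^2}\ge\frac{\rho R^2}{12\eps}.
\end{equation}

For (b), draw $a$ and $b$ independently and uniformly, so that $\E uu^\top=I/(mn)$. The span $S$ of the $T$ vectors is independent of $u$, and hence $\E\|P_Su\|^2\le T/(mn)$. Inequality~\eqref{eq:overlap} holds with probability at least $2/3$, which proves (b).

For (a), let $b$ be the first standard basis vector and draw $a$ uniformly. An evaluation at $x$ is determined by $x$ and the inner product of $a$ with the first block of $x$. Treat the output as one more query, and let $S'\subseteq\R^n$ be the span of the first blocks of all queries. Reveal these inner products and orthonormalize the directions in order. Given the past, the unrevealed part of $a$ is uniform on a sphere in the orthogonal complement. The revealed coefficients therefore have the law of the first coordinates of a uniform unit vector, and $\E\|P_{S'}a\|^2\le(T+1)/n$. The output lies in $S=(b\otimes S')\oplus(b^\perp\otimes\R^n)$, and $\|P_Su\|=\|P_{S'}a\|$. Now~\eqref{eq:overlap} proves (a). \qed

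\subsection{Proof of Corollary~\ref{cor:loren}}
Every $H\in\cH_{\rho,\lambda}$ has exactly $m$ eigenvalues that are at least $\eps'/R^2$, and each equals $\rho+\lambda\le33\eps/R^2$. Hence $\Psi_{\eps'}(H)=O(m\sqrt\ell)$. A net of the unit sphere of $\R^n$ shows that $p_{\eps'/R^2}(\cH_{\rho,\lambda})=O(n\log2\ell)$. Theorem~\ref{thm:main} gives the upper bound $\tO(m+n)$.

Since $\Psi_{32\eps}(H)\ge m$, Proposition~\ref{prop:known} gives the lower bound $\Omega(m)$. Since $\rho R^2/\eps=\Omega(1/\ell)$, Proposition~\ref{prop:loren} gives $T+1=\Omega(n/\ell)$ for all algorithms, and $T=\Omega(mn/\ell)$ for those in part (b). \qed

\end{document}
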